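# Pure Starting Guesses for Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative community detection needs a starting guess. In their analysis of Adaptive Weights Community Detection (AWCD), Besold and Spokoiny consider a guess without false members, supplied by an oracle. We ask how large such a guess can be if it must be computed from the graph, and whether it improves the rate of strong consistency. Consider a block model with $N$ vertices, $K=N^{\chi+o(1)}\ge\sqrt N$ communities of size $n$, and edge probability $N^{-\alpha}$ between communities. The threshold for efficient recovery has been postulated to lie at the within-community probability $n^{-\alpha}$, up to logarithms. We show that guesses of size of order $\log N/\log\log N$ can be listed in polynomial time, even a power of $\log N$ below this level. Growing them gives exact recovery in polynomial time at $n^{-\alpha}(\log N)^{-\beta}$, for every $\alpha\in(0,1)$ and $\beta<\chi(1-\alpha)$. Thus $n^{-\alpha}$ is not the order of the threshold at any polynomial degree. For lists defined by induced subgraphs, we prove a barrier at the same exponent.

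## 1 Introduction

### 1.1 Community Detection

Community detection seeks groups of vertices that are more densely connected to each other than to the rest of a graph. Many procedures work locally: they attach a small set to a vertex and improve it by counting edges. Examples are the sphere comparison of Abbe and Sandon [1] and the AWCD algorithm of Adamyan, Efimov and Spokoiny [2].

A classical way to help such a procedure is to guess a few true members by exhaustive search. For the planted clique problem, Alon, Krivelevich and Sudakov [3] gain any constant factor in this way. The gain stops at constants because each guessed vertex multiplies the running time by a power of the size of the graph. We will see that true members are much cheaper in sparser graphs.

### 1.2 Stochastic Block Model

**Definition 1.** The graph SBM$(n,K,\theta,\rho)$ has a vertex set $V$ of size $N=nK$, split into communities $\mathcal C_1^*,\dots,\mathcal C_K^*$ of size $n$. Pairs are joined independently, with probability $\theta$ within a community and $\rho$ otherwise. A set of vertices is *pure* if it is contained in one community.

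We write $\mathcal Y$ for the adjacency matrix and $S(X,X')=\sum_{u\in X,v\in X'}\mathcal Y_{uv}$. The true weight $W^*_{ij}$ indicates whether $i$ and $j$ share a community. *Exact recovery*, or strong consistency, means computing $W$ with $\mathbb P(W=W^*)\to1$.

Throughout, $N\to\infty$, the parameters are known, and
$$
\rho=N^{-\alpha},\qquad K\ge n,\qquad \frac{\log K}{\log N}\to\chi\in[\tfrac12,1)
$$
for a fixed $\alpha\in(0,1)$. We put
$$
L=\log N,\qquad t=\lfloor1/\alpha\rfloor,\qquad\beta^*=\chi(1-\alpha).
$$

With this many communities, the Kesten–Stigum bound is not the limit of efficient recovery. Chin, Mossel, Sohn and Wein [9] showed this for sparse graphs and proposed a new threshold, which here is $\theta=n^{-\alpha}$ up to logarithms.

Carpentier, Giraud and Verzelen [7, 8] proved that low-degree polynomials fail when $\theta$ is below $n^{-\alpha}$ by a sufficiently large power of $L$. By counting motifs, they obtained recovery a power of $L$ above it for rational $\alpha$, and a factor $N^\varepsilon$ above it for irrational $\alpha$. Question 1 of [7] asks whether an explicit value of order $n^{-\alpha}$ is the exact threshold.

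### 1.3 The starting guess revisited

AWCD starts from the neighborhood of each vertex. This local community is small and contains many false members. Besold and Spokoiny [5, Observation 1] separate the two defects by letting an oracle provide a pure starting guess. For fixed $K$, their rate improves only if the guess is also made larger. They therefore pass to $k$-neighborhoods, which are larger and less precise.

This leaves the oracle itself unexamined. *How large a pure starting guess can be obtained from the graph, and can it improve the rate?* We allow a list of polynomially many guesses, since all of them can be tried. A list chosen without looking at the graph needs about $K^{s-1}$ entries to contain a pure set of size $s$. In our setting this permits only bounded $s$.

Our contributions are:

- A polynomial-time list that contains, for each community, a pure guess of size of order $L/\log L$.
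- An iteration that grows such a guess into its community. Together they give exact recovery a diverging factor below $n^{-\alpha}$, for every $\alpha$.
- A barrier at the exponent $\beta^*$ for all lists defined by induced subgraphs.

Section 2 states these results and Section 3 proves them. Appendix A translates the rate into the notation of [7, 9].

## 2 Results

### 2.1 Pure guesses via a critical pattern

We look for a pattern that is sparse enough to occur in every community, yet dense enough to have only polynomially many copies in the whole graph.

For $s>t$, let $F_s$ consist of roots $w_1,\dots,w_t$ and a path $u_1,\dots,u_{s-t}$. In addition to its path edges, $u_i$ is joined to the first $h_i-1$ roots, where
$$
h_i=\lfloor i/\alpha\rfloor-\lfloor(i-1)/\alpha\rfloor\in\{t,t+1\}.
$$
For $\alpha=1/2$, this is essentially a long path inside the neighborhood of one vertex.

**Theorem 1.** *Let $\theta=n^{-\alpha}L^{-\beta}$ for a fixed $\beta>0$. There is $c>0$ such that the following holds for $t<s\le cL/\log L$ and every fixed $V_0\subseteq V$ containing at least $n/L$ members of each community.*

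1. *The expected number of copies of $F_s$ in $V_0$ is at most $N^{t+1+\alpha}$. They can be listed in expected time $O(N^{t+3})$.*
2. *With probability tending to one, every community contains one of these copies.*

**Remark 1.** The pattern is a caterpillar of the kind used by Bhaskara et al. [6], with its leaves identified. The even spacing of the root edges and the inequality of Lemma 3 also have counterparts in the motifs of [8]. Those works count patterns to obtain a test statistic, and use bounded sizes for polynomial time. Here the pattern grows with $N$ and almost all of its copies may be false. We need only one true copy, whose vertices form the guess.

### 2.2 Improvement of rates via iteration

Small local communities typically have no edges between them, so we do not use the homogeneity test of AWCD to enlarge the guess. We modify the $k$-neighborhoods of [5] instead. A vertex enters the next layer if it has at least $r_l$ neighbors in the current one, where ordinary neighborhoods have $r_l=1$. The threshold is the smallest that keeps the predicted number of false members below $1/\rho$.

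Put $p=\lceil(\log L)^2\rceil$ and assign the vertices independently and uniformly to parts $V_0,\dots,V_{p-1}$. With probability tending to one, every part has between $n/(2p)$ and $2n/p$ members of each community. We condition on such a partition.

Call a nonempty set $X$ *accepted* if $|X|\le1.1n$ and $S(v,X)\ge0.9n\theta$ for all $v\in X$.

**Algorithm 1.** The input is a guess $\mathcal C^{(0)}\subseteq V_0$. Put $\mu_0=\rho|\mathcal C^{(0)}|$. For $l=0,\dots,p-2$:

1. Let $X$ consist of the $v\in V_{l+1}$ for which $S(v,\mathcal C^{(l)})$ is at least half its maximum over $V_{l+1}$. Output the set $\{v\in V:S(v,X)\ge n\theta/(4p)\}$ if it is accepted.
2. Stop if $\mu_l\ge1$. Otherwise let $r_l$ be the least integer $r\ge1$ with $N\rho\,\mu_l^r<1$.
3. Update
$$
\mathcal C^{(l+1)}=\{v\in V_{l+1}:S(v,\mathcal C^{(l)})\ge r_l\},\qquad
\mu_{l+1}=\max\{N\rho\,\mu_l^{r_l},\ \rho|\mathcal C^{(l+1)}|\}.
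$$

**Theorem 2.** *Let $\theta=n^{-\alpha}L^{-\beta}$. Let $\mathcal C^{(0)}\subseteq\mathcal C_1^*\cap V_0$ have size $s=L^{\sigma+o(1)}$, where $\sigma\ge1$, and suppose it depends on the graph only through the edges inside $V_0$. If*
$$
0<\epsilon:=\sigma\chi-\frac{\beta}{1-\alpha}<1-\chi, \tag{1}
$$
*then Algorithm 1 outputs $\mathcal C_1^*$ with probability at least $1-N^{-2}$ for large $N$.*

**Remark 2.** The lower bound in (1) says $\beta<\sigma\beta^*$. The upper bound costs nothing. Resampling each pair from Bernoulli$(\rho)$, independently with a suitable probability, lowers $\theta$ to any prescribed value in $[\rho,\theta]$.

Running Algorithm 1 on the list of Theorem 1 gives our main result.

**Theorem 3.** *For every $\alpha\in(0,1)$ and $\beta<\chi(1-\alpha)$, a randomized algorithm with expected running time $O(N^{1/\alpha+4})$ achieves exact recovery whenever*
$$
\theta\ge n^{-\alpha}(\log N)^{-\beta}.
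$$

The polynomial-time guarantees compare as follows.

| Result | Exponent $\alpha$ | Sufficient $\theta$ |
|---|---|---|
| Motif counts [7, 8] | rational | $n^{-\alpha}(\log N)^{O(1)}$ |
| Motif counts [7, 8] | irrational | $n^{-\alpha}N^{\varepsilon}$ |
| Theorem 3 | arbitrary | $n^{-\alpha}(\log N)^{-\chi(1-\alpha)+\varepsilon}$ |

**Remark 3.** The proofs of Theorems 1–3 only need community sizes in $[0.99n,1.01n]$. They therefore cover the independent uniform labels of [7], and Theorem 3 answers its Question 1 negatively for polynomial degrees. It also removes the factor $N^\varepsilon$ for irrational $\alpha$. The low-degree lower bound of [7] is not contradicted, since it allows a polylogarithmic loss.

**Remark 4.** Using fresh vertices in each round is a standard device, see Condon and Karp [10]. Step 3 is a form of bootstrap percolation [13] with changing thresholds. It is known that optimizing the starting set lets bootstrap percolation spread through an Erdős–Rényi graph at a logarithmically smaller density [4, 11]. Here the spread inside one community must also outrun the spread in the rest of the graph.

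### 2.3 General pattern lists

One might hope for larger guesses by using many patterns at once. Let $\mathcal F$ be any isomorphism-invariant family of graphs on $s$ vertices, possibly depending on $N$. Its *pattern list* consists of all $s$-sets whose induced subgraph belongs to $\mathcal F$. The list of Theorem 1, with $V_0=V$, has this form.

**Proposition 1.** *Let $\theta=n^{-\alpha}L^{-\beta}$ with $\beta>\beta^*$, and fix $B>0$. There is $C$ such that, for $CL/\log L\le s\le L$, any given pattern list of expected length at most $N^B$ contains no pure set with probability tending to one.*

There are thus two regimes. For $\beta<\beta^*$, the listed guesses grow into whole communities. For $\beta>\beta^*$, pattern lists of polynomial length reach size $cL/\log L$ but cannot be continued to size $CL/\log L$. Theorem 2 would then require a size above $L^{\beta/\beta^*}$.

**Remark 5.** Proposition 1 concerns pattern lists only. We do not prove that $\beta^*$ is optimal among all polynomial-time algorithms.

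## 3 Proofs

All inequalities are for sufficiently large $N$. Put $D=N\rho$ and $\Delta=n\theta$. When $\theta=n^{-\alpha}L^{-\beta}$, each of $D$, $\Delta$ and $\theta/\rho$ is at least a positive power of $N$.

**Lemma 1.** *Let $Z$ be a sum of independent Bernoulli variables and let $r\ge1$ be an integer.*

1. *With probability at least $1-2N^{-5}$, we have $|Z-\mathbb EZ|\le\eta\,\mathbb EZ+6L/\eta$ for all $\eta\in(0,1]$.*
2. *$\mathbb P(Z\ge r)\le(\mathbb EZ)^r/r!$.*
3. *If $Z\sim\mathrm{Binom}(m,\theta)$ and $m\ge r$, then $\mathbb P(Z\ge r)\ge\big(\min\{m\theta,1\}/(3r)\big)^r$.*

*Proof.* Bernstein's inequality gives $|Z-\mathbb EZ|\le\sqrt{10L\,\mathbb EZ}+10L/3$ with the stated probability, which implies part 1. Part 2 is a union bound over sets of $r$ trials.

For part 3, divide the trials into $r$ groups of size at least $m/(2r)$. With $x=\min\{m\theta,1\}/r\le1$, each group contains a success with probability at least $1-e^{-x/2}\ge x/3$. ∎

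**Lemma 2.** *Let $\theta=n^{-\alpha}L^{-\beta}$. With probability at least $1-N^{-2}/2$:*

1. *For all $v,b,l$, we have $S(v,\mathcal C_b^*\cap V_l)\ge\Delta/(4p)$ if and only if $v\in\mathcal C_b^*$.*
2. *Every community is accepted, and every accepted set is pure.*

*Proof.* Lemma 1 and a union bound give part 1. They also show that every vertex has at least $0.9\Delta$ neighbors in its own community and at most $0.1\Delta$ in each other one. In particular, communities are accepted.

Fix $X$ with $|X|\le1.1n$, and let $m(X)=\max_b|X\cap\mathcal C_b^*|$. The mean of $S(X,X)$ is at most $|X|(\theta m(X)+\Delta/20)$. By Bernstein's inequality,
$$
S(X,X)\le|X|\big(\theta m(X)+0.1\Delta\big) \tag{2}
$$
fails with probability at most $\exp(-c'|X|\Delta)$ for an absolute $c'>0$. There are at most $N^j$ sets of size $j$, so we may assume (2) for all such $X$.

If $X$ is accepted, (2) gives a community $\mathcal C_b^*$ containing at least $0.8n$ of its vertices. The set $X\setminus\mathcal C_b^*$ then has at most $0.3n$ vertices, each with at least $0.8\Delta$ neighbors in that set. By (2) it is empty. ∎

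**Lemma 3.** *If a nonempty set $A$ of vertices of $F_s$ spans $e(A)$ edges, then $\alpha e(A)\le|A|-1$.*

*Proof.* If $A$ contains no root, it spans a forest and the claim follows.

Otherwise, divide the path vertices of $A$ into maximal runs of consecutive indices. A run $I$ accounts for $|I|-1$ path edges and at most $\sum_{i\in I}(h_i-1)$ root edges. The total is at most $\sum_{i\in I}h_i-1<|I|/\alpha$. The runs contain at most $|A|-1$ vertices altogether. ∎

**Proof of Theorem 1.** Choose
$$
c=\min\Big\{1-\alpha,\ \frac{1-\chi}{3(3+\beta/\alpha)}\Big\}.
$$

We first bound the expected number of embeddings of $F_j$ for $t<j\le s$. This graph has $e_j=\lfloor(j-t)/\alpha\rfloor-1$ edges, so $N^j\rho^{e_j}\le N^{t+2\alpha}$.

The communities induce a partition $\pi$ of the vertices of an embedded pattern. At most $K^{|\pi|}(2n)^j$ injective maps induce a given $\pi$. Their expected contribution is at most
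$$
2^jN^j\rho^{e_j}\prod_{A\in\pi}K^{1-|A|}(\theta/\rho)^{e(A)}.
$$
Since $\theta/\rho\le K^\alpha$, Lemma 3 bounds every factor of the product by one. There are at most $s^s$ partitions. The expected number of embeddings is therefore at most
$$
(2s)^sN^{t+2\alpha}\le N^{c+t+2\alpha}\le N^{t+1+\alpha}.
$$
To list them, start with all $t$-tuples of distinct vertices and add one path vertex at a time. Finding all extensions of one embedding takes time $O(Ns)$. This proves part 1.

For part 2, fix a community. Among its members in $V_0$, choose $s$ disjoint cells of size $n'=\lceil n/L^2\rceil$, one for each vertex of $F_s$. Let $Z$ count the embeddings that map each vertex into its cell.

Janson's inequality [12, Theorem 2.14] gives
$$
\mathbb P(Z=0)\le\exp\big(-(\mathbb EZ)^2/(2\Gamma)\big).
$$
Here $\Gamma$ is the sum, over ordered pairs of maps sharing an edge (including equal maps), of the probability that both are embeddings.

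Two maps that agree exactly on $A$ share $e(A)$ edges. By Lemma 3, which also gives $e(A)\le s/\alpha$,
$$
\frac{\Gamma}{(\mathbb EZ)^2}\le\sum_{A\ne\emptyset}(n')^{-|A|}\theta^{-e(A)}
\le\frac{2^sL^{(2+\beta/\alpha)s}}{n}
\le\frac{N^{(3+\beta/\alpha)c}}{n}\le n^{-1/2}.
$$
Thus $\mathbb P(Z=0)\le e^{-\sqrt n/2}$. A union bound over the communities completes the proof. ∎

**Proof of Theorem 2.** Define $\gamma$ by $\Delta=D^\gamma$. Direct calculation gives
$$
\gamma=\frac{\log n}{L}-\frac{\beta\log L}{(1-\alpha)L},\qquad
\frac{\theta}{\rho^\gamma}=L^{-\beta/(1-\alpha)}. \tag{3}
$$
Condition (1) implies $\beta>0$. Hence $\gamma\le1/2$ and $\gamma\to1-\chi$. Put
$$
m_l=|\mathcal C^{(l)}\cap\mathcal C_1^*|,\qquad \nu_l=\theta m_l,\qquad
G_l=\frac{\nu_l}{\mu_l^\gamma},\qquad q_l=\min\{G_l^{1/5},L^4\}.
$$
The ratio $G_l$ measures the quality of the local community. By (3), $G_0=L^{\epsilon+o(1)}$. Since $\mu_l\ge\rho m_l$,
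$$
G_l\le m_l^{1-\gamma}\,\theta/\rho^\gamma\le m_l. \tag{4}
$$

Let $\tau$ be the first $l$ with $\nu_l\ge L^2$. We prove by induction that the following hold for $l\le\tau$, provided the applications of Lemma 1 below succeed.

- **(a)** $\theta|\mathcal C^{(l)}\cap\mathcal C_b^*|\le\mu_l^\gamma$ for every $b\ne1$.
- **(b)** $\mu_l\le2\rho m_l$, or $l\ge1$ and $\mu_l=D\mu_{l-1}^{r_{l-1}}<1$.
- **(c)** For every $j<l$, we have $m_{j+1}\ge m_j$. Moreover, $G_{j+1}\ge G_j/q_j$ if $r_j=1$, and $G_{j+1}\ge G_j^{5/4}$ if $r_j\ge2$.

They hold at $l=0$. Assume them up to $l$.

*Number of steps.* Minimality of $r_j$ gives
$$
D\mu_j^{r_j-1}\ge1, \tag{5}
$$
so the $\mu_j$ are nondecreasing. A step with $r_j=1$ multiplies $\mu_j$ by at least $D$. There are therefore at most $k_0=\lceil1/(1-\alpha)\rceil$ such steps.

By (c), each of these steps multiplies $\log G_j$ by at least $4/5$, and every other step multiplies it by at least $5/4$. Consequently,
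$$
G_l\ge L^{\epsilon'(5/4)^l},\qquad\epsilon'=\tfrac\epsilon2(4/5)^{2k_0}. \tag{6}
$$
As $G_l\le N$ by (4), we have $l=O(\log L)$. The algorithm thus has enough parts to reach $\tau$.

*Size of the threshold.* Suppose $l<\tau$. We claim that
$$
\mu_l<1\qquad\text{and}\qquad 24p\,r_l\max\{1,\nu_l\}\le q_l. \tag{7}
$$

First assume $G_j>L^{20+4k_0}$ for some $j\le l$. Then (c) gives $G_l\ge L^{20}$, so $q_l=L^4$. Also $\mu_l^\gamma=\nu_l/G_l<L^{-18}$, which implies $r_l\le L$. This proves (7) in this case.

Otherwise $G_j\le L^{20+4k_0}$ for all $j\le l$, and (6) bounds $l$ by a constant. Define constants depending only on $\alpha$ by
$$
y_0=\alpha,\qquad r_j^*=\Big\lfloor\frac{1-\alpha}{y_j}\Big\rfloor+1,\qquad
y_{j+1}=r_j^*y_j-(1-\alpha)\in(0,y_j].
$$
The $r_j^*$ are the digits of the infinite Engel expansion of $\alpha/(1-\alpha)$. We show that
$$
N^{-y_j}\le\mu_j\le L^{O(1)}N^{-y_j}\qquad(j\le l). \tag{8}
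$$

This is true for $j=0$. Whenever it holds for $j$, we have $D\mu_j^{r_j^*-1}\ge1>D\mu_j^{r_j^*}$, so $r_j=r_j^*$. If $\mu_{j+1}=D\mu_j^{r_j}$, then (8) follows for $j+1$.

If not, the lower bound in (8) still holds, and (b) gives
$$
G_{j+1}\ge\tfrac12(\mu_{j+1}/\rho)^{1-\gamma}\,\theta/\rho^\gamma.
$$
By (3) and the assumed bound on $G_{j+1}$, we get $\mu_{j+1}\le L^{O(1)}\rho\le L^{O(1)}N^{-y_{j+1}}$. This proves (8).

Thus $r_l=O(1)$, $\mu_l<1$ and $\nu_l=G_l\mu_l^\gamma\le1$. By (6), $q_l$ is at least a positive power of $L$, and (7) follows again.

*One update.* Drop the index $l$, use primes for $l+1$, and put $\mu^*=D\mu^r$. The edges between $V_l$ and $V_{l+1}$ are independent of $\mathcal C^{(0)},\dots,\mathcal C^{(l)}$. Given these sets, the vertices of $V_{l+1}$ enter $\mathcal C'$ independently.

We begin with the true members. By (4) and (7), $m\ge q\ge r$. Part 3 of Lemma 1 and (7) give
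$$
\mathbb Em'\ge\frac n{2p}\Big(\frac{8p\nu}{q}\Big)^r\ge4m^*,\qquad m^*:=n(\nu/q)^r.
$$
Using (5),
$$
\frac{m^*}{m}=(D\mu^{r-1})^\gamma\,G^{r-1}q^{-r}\ge
\begin{cases}\Delta/L^4,&r=1,\\ G^{3/5},&r\ge2.\end{cases} \tag{9}
$$
Since $m\ge s\ge L^{1-o(1)}$, it follows from (6) that $m^*\ge12L$. Lemma 1 with $\eta=1/2$ yields
$$
m'\ge m^*\ge m,\qquad \nu'\ge(G/q)^r(\mu^*)^\gamma. \tag{10}
$$

Next consider $b\ne1$ and put $\omega_b=\theta|\mathcal C\cap\mathcal C_b^*|\le\mu^\gamma$. Since $2^r/r!\le2$, a vertex of $\mathcal C_b^*\cap V_{l+1}$ enters with probability at most
$$
(\mu+\omega_b)^r/r!\le2\max\{\mu,\omega_b\}^r.
$$
We also have $\mu\le\mu^\gamma$ and $\sum_b\omega_b\le\theta\mu/\rho$. Therefore
$$
\mathbb E|\mathcal C'\cap\mathcal C_b^*|\le\frac{4n}p\mu^{\gamma r}=\frac4p\,\frac{(\mu^*)^\gamma}{\theta}
$$
and, by (5),
$$
\mathbb E|\mathcal C'\setminus\mathcal C_1^*|
\le\frac4p\Big(N\mu^r+\frac\mu\rho(D\mu^{r-1})^\gamma\Big)\le\frac8p\,\frac{\mu^*}{\rho}.
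$$

We check that these scales exceed the additive error in Lemma 1. We have $r_0=r_0^*=t$. Monotonicity gives
$$
\mu^*\ge D\mu_0^t=s^t\rho\cdot N\rho^t\ge s^2\rho,
$$
where we use $N\rho^t\ge1$ if $t\ge2$ and $N\rho\ge s$ if $t=1$. Hence $\mu^*/\rho\ge24L$. By the upper bound in (1),
$$
(\mu^*)^\gamma/\theta\ge s^{1+\gamma}/G_0=L^{\sigma(2-\chi)-\epsilon+o(1)}\ge12L.
$$
Lemma 1 with $\eta=1$ now gives
$$
\theta|\mathcal C'\cap\mathcal C_b^*|\le(\mu^*)^\gamma\quad(b\ne1),\qquad
|\mathcal C'\setminus\mathcal C_1^*|\le\mu^*/(2\rho). \tag{11}
$$

The first inequality proves (a) at $l+1$. If $\mu'=\mu^*$, then (b) is immediate and (c) follows from (10).

Otherwise $\mu'=\rho|\mathcal C'|>\mu^*$. By (11), at least half of $\mathcal C'$ belongs to $\mathcal C_1^*$, which proves (b). Together with (4), this gives
$$
G'\ge\tfrac12(m')^{1-\gamma}\,\theta/\rho^\gamma\ge\tfrac12G\,(m'/m)^{1/2}.
$$
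By (9), the right side is at least $G$ if $r=1$, and at least $\frac12G^{13/10}\ge G^{5/4}$ if $r\ge2$. This proves (c) and completes the induction.

*The last step.* At time $\tau$ we have $\nu_\tau\ge L^2$. By (b) and (6), both $\mu_\tau$ and $\mu_\tau^\gamma$ are $o(\nu_\tau)$. By (a) and Lemma 1, uniformly over $v\in V_{\tau+1}$,
$$
S(v,\mathcal C^{(\tau)})=
\begin{cases}(1+o(1))\nu_\tau,&v\in\mathcal C_1^*,\\ o(\nu_\tau),&v\notin\mathcal C_1^*.\end{cases}
$$
Step 1 therefore finds $X=\mathcal C_1^*\cap V_{\tau+1}$. On the event of Lemma 2, it outputs $\mathcal C_1^*$.

We applied the first part of Lemma 1 at most $O(pN)$ times. Including Lemma 2, the total failure probability is at most $N^{-2}$. ∎

**Proof of Theorem 3.** By Remark 2, we may assume $\theta=n^{-\alpha}L^{-\beta}$, with $\beta$ so close to $\beta^*$ that (1) holds for $\sigma=1$.

Let $s=\lfloor cL/\log L\rfloor$. List all copies of $F_s$ in $V_0$ and run Algorithm 1 on the vertex set of each. Set $W_{ij}=1$ if some output contains both $i$ and $j$, and $W_{ij}=0$ otherwise.

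By Theorem 1, with probability tending to one each community contains a listed copy. The first such copy depends on the graph only through the edges inside $V_0$. By Theorem 2 and a union bound, every community is output with probability tending to one. By Lemma 2, all outputs are pure with probability tending to one. On these events $W=W^*$.

One run takes time $O(pN^2)$. The expected total is $O(N^{t+3}+pN^{t+3+\alpha})=O(N^{1/\alpha+4})$. ∎

**Proof of Proposition 1.** Let $f_j$ be the number of graphs in $\mathcal F$ with vertex set $\{1,\dots,s\}$ and $j$ edges. Put
$$
x_j=\frac{N^s}{s!}f_j\rho^j,\qquad z_j=\frac{n^s}{s!}f_j\theta^j.
$$
At least $N^s/(2\,s!)$ sets of size $s$ have all their vertices in different communities, and $(1-\rho)^{s^2}\ge1/2$. The bound on the expected length therefore implies $x_j\le4N^B$.

The expected number of pure sets in the list is at most $K\sum_jz_j$. There are at most $L^2$ terms, so it suffices to prove $z_j\le N^{-2}$ for every $j$.

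If $j<s/2$, then
$$
z_j=x_jK^{-s}(\theta/\rho)^j\le4N^BK^{-s/2}\le N^{-2}.
$$

If $j\ge s/2$, then $f_j\le(s^2/2)^j/j!\le(es)^j$ and $s!\ge(s/e)^s$. Hence
$$
f_j/s!\le21^js^{j-s}. \tag{12}
$$
Fix $\eta\in(0,\alpha)$ with $\chi(1-\alpha+\eta)<\beta$. If $(\alpha-\eta)j>s$, then (12) gives
$$
z_j\le n^{s-\alpha j}(21s)^j\le(21Ln^{-\eta})^j\le N^{-2}.
$$

In the remaining case, $j-s\le(1-\alpha+\eta)j$. Put $\kappa=\log n/\log N$. Then
$$
z_j=x_j^{\kappa}\Big(\frac{f_j}{s!}\Big)^{1-\kappa}L^{-\beta j}
\le4N^B\Big(21L^{(1-\kappa)(1-\alpha+\eta)-\beta}\Big)^j.
$$
Since $1-\kappa\to\chi$, the last bracket is at most $L^{-c'}$ for some $c'>0$ independent of $C$. As $j\ge CL/(2\log L)$, we obtain $z_j\le4N^{B-c'C/2}$. This is at most $N^{-2}$ for sufficiently large $C$. ∎

## Appendix A. Equivalent formulations of the rate

Write $\chi_N=\log K/\log N$. Since $n=N^{1-\chi_N}$, we have $n^{-\alpha}=\rho^{1-\chi_N}$, which is the form of the threshold used in [7, 8].

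The parameters of [9] are the average degree $d\sim N^{1-\alpha}$ and the signal strength $\lambda=n(\theta-\rho)/d$. At $\theta=n^{-\alpha}L^{-\beta}$, their signal-to-noise ratio is
$$
d\lambda^{1/\chi_N}\sim L^{-\beta/\chi_N}.
$$
Theorem 3 thus allows this ratio to tend to zero as fast as $(\log N)^{-(1-\alpha)+\varepsilon}$, for any $\varepsilon>0$. When $K=n$, it is the Kesten–Stigum ratio $d\lambda^2$.
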